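# A Tangent-Line Proof of the Divergence Rate of Entropic Moments on Countable Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let a distribution on a countable alphabet have probabilities $p_k=p(k)$, where $p$ is smooth and decreasing and $L=p/|p'|$ increases to infinity, with $\limsup L'=1-\gamma$ and $0\le\gamma\le1$. A theorem of Molchanov, Zhang and Zheng says that the scaled entropic moment $\sum_k(np_k)^r(1-p_k)^n$ is equivalent to its Poisson version and has the order of $L$ at the point where $np=r$. This paper gives a short proof, valid for every real $r>1-\gamma$. The conditions make both $\log p$ and a negative power of $p$ convex, and one tangent line to each determines the order of the sum. Among the orders $r\ge1$, only the case $r=1$, $\gamma=0$ is left out. An example shows that the stated rate can fail there, and the correct rate is given.

**Keywords:** entropic moments, countable alphabets, occupation numbers, convexity, Turing's formula.

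**2000 Mathematics Subject Classification:** 60C05, 62G32.

## 1. INTRODUCTION

Regularity conditions in asymptotic statistics are usually written in terms of derivatives, since that is the form in which they are checked. They may be easier to use when read as statements about shape. This article applies such a reading to the tail conditions that govern entropic moments.

Let $\mathbf p=\{p_k;k\ge1\}$ be a probability distribution on a countably infinite alphabet. Its $n$th entropic moment $\zeta_n=\sum_kp_k(1-p_k)^n$ is the expected total probability of the letters missed by an iid sample of size $n$. The missed probability itself is what Turing's formula estimates [5]. Zhang [10] classified distributions into domains of attraction by the behavior of $n\zeta_n$. More generally, for $r>0$ put

$$
\tau_{r,n}=\sum_{k\ge1}(np_k)^r(1-p_k)^n,\qquad S_{r,n}=\sum_{k\ge1}(np_k)^re^{-np_k}. \tag{1}
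$$

Then $\tau_{1,n}=n\zeta_n$. For integer $r$, the expected number of letters seen exactly $r$ times is asymptotic to $\tau_{r,n-r}/r!$. Throughout, $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that $a_n/b_n$ eventually stays between two positive constants.

Karlin [6] found the asymptotics of such sums under regular variation; see also the survey of Gnedin, Hansen and Pitman [4]. Barbour and Gnedin [1] bounded their upper and lower limits by tail sums of $p_k^r$. Decrouez, Grabchak and Paris [2] gave finite sample bounds in terms of the counting function of $\mathbf p$.

Molchanov, Zhang and Zheng [8, Theorem 1] did not assume regular variation. Under five conditions (A1)–(A5) on the probabilities and a smooth interpolation $p(x)$ of them, they obtained

$$
\tau_{r,n}\sim S_{r,n}\asymp\frac{p(x_r)}{|p'(x_r)|},\qquad\text{where } np(x_r)=r. \tag{2}
$$

Their proof, the only earlier one known to the present writer, has four stages:

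1. $S_{r,n}$ is bounded away from zero by means of (A1).
2. $\tau_{r,n}$ is compared with $S_{r,n}$ by a truncation and a series expansion.
3. $S_{r,n}$ is replaced by an integral involving $p$.
4. One part of that integral is estimated by a substitution. The other is integrated by parts, leaving a remainder that has to be absorbed.

The objective of this paper is a simpler proof of (2). The key observation is that (A4) and (A5) are both convexity statements. Their tangent lines at $x_r$ place $np_k$ between an exponential and a power of the rescaled distance from $x_r$. The terms of $S_{r,n}$ are then bounded by explicit functions, and no integral involving $p$ has to be estimated. The first stage disappears, and the second takes two lines.

The tools are standard, and the contribution lies in applying them to (2). Tangent bounds like those of Lemma 1 were used for distribution functions by Dümbgen, Kolesnyk and Wilke [3] and by Laha, Miao and Wellner [7, Theorem 3]. Similar power bounds are familiar in extreme value theory [9, Chapter 2]. The inequality behind Proposition 1 is taken from [4, proof of Lemma 1]. Bounding $S_{r,n}$ from below by counting the $p_k$ of order $1/n$ is done in [1, Lemma 4.3]. Everything needed is proved here.

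One point in the statement of (2) needs care. As printed in [8], condition (A5) has a parameter $\gamma\in[0,1]$, and (2) is false in general when $\gamma=0$ and $r=1$. The value $\gamma=0$ appears to be unintended, because Example 1 of [8] treats a distribution with $\gamma=0$ as violating (A5). Theorem 1 below proves (2) for all real $r>1-\gamma$. This covers every $r\ge1$ when $\gamma>0$, and every $r>1$ when $\gamma=0$.

Section 2 states the results, and Section 3 gives examples and treats the exceptional case. The whole proof of (2) is contained in Section 2 and Appendices 4.1 and 4.2.

## 2. ASYMPTOTIC ANALYSIS OF ENTROPIC MOMENTS

### 2.1. Conditions

The conditions of [8] are as follows.

**(A1)** The ratios $p_{k+1}/p_k$ lie in $[\alpha,1]$ for some $\alpha\in(0,1)$.

**(A2)** $p_k=p(k)$ for a $C^2$ function $p$ on $[0,\infty)$ whose derivative is increasing, and negative on some half-line $[x_0,\infty)$.

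**(A3)** As $x\to\infty$, $p'/p\uparrow0$ and $p^2/p'\to0$.

**(A4)** $(p'/p)'\ge0$.

**(A5)** For some $\gamma\in[0,1]$, $\displaystyle\limsup_{x\to\infty}\frac{pp''-(p')^2}{(p')^2}=1-\gamma$.

The proofs do not use (A1), the monotonicity of $p'$, or the second limit in (A3). They need (A4) only for large $x$.

On $[x_0,\infty)$ the function $p$ decreases strictly to zero. There, put

$$
L=\frac{p}{|p'|},\qquad\text{so that}\qquad L'=\frac{pp''-(p')^2}{(p')^2}.
$$

Fix $r>1-\gamma$ and choose $\theta$ with $1-\gamma<\theta<r$. In particular, $\theta>0$. By (A4) and (A5), $x_0$ can be enlarged so that

$$
(p')^2\le pp''\le(1+\theta)(p')^2\qquad\text{on }[x_0,\infty). \tag{3}
$$

For $n\ge r/p(x_0)$, let $x_r=x_r(n)$ be the unique root of $np(x)=r$ in $[x_0,\infty)$, and write $h=L(x_r)$. As $n\to\infty$ we have $x_r\to\infty$, and hence $h\to\infty$ by (A3).

### 2.2. Main Results

**Lemma 1.** *Under (3), let $x\ge x_0$ and $t=(x-x_r)/h$. Then*

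$$
np(x)\ge re^{-t}, \tag{4}
$$

*and, if $t\ge0$,*

$$
np(x)\le r(1+\theta t)^{-1/\theta}. \tag{5}
$$

*Proof.* We have

$$
(\log p)''=\frac{pp''-(p')^2}{p^2},\qquad (p^{-\theta})''=\theta\,\frac{(1+\theta)(p')^2-pp''}{p^{\theta+2}}.
$$

By (3), both $\log p$ and $p^{-\theta}$ are convex on $[x_0,\infty)$. Each therefore lies above its tangent at $x_r$:

$$
\log p(x)\ge\log p(x_r)-t,\qquad p(x)^{-\theta}\ge p(x_r)^{-\theta}(1+\theta t).
$$

Since $np(x_r)=r$, these give (4) and (5). □

**Proposition 1.** *For every distribution $\mathbf p$, every $r>0$ and every $n\ge1$,*

$$
\tau_{r,n}\le S_{r,n}\le\tau_{r,n}+(r+1)^{r+1}.
$$

The proof is in Appendix 4.1.

**Proposition 2.** *Assume (A2)–(A5), and let $1-\gamma<\theta<r$ and $x_0$ be as in Section 2.1. For $n\ge r/p(x_0)$,*

$$
(r/e)^re^{-r/e}\,(h-1)\ \le\ S_{r,n}\ \le\ \Big(\Gamma(r)+\frac{r^r}{r-\theta}\Big)h+(x_0+2)r^r. \tag{6}
$$

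The proof is in Appendix 4.2.

Because $h\to\infty$, Proposition 2 gives $S_{r,n}\asymp h$. In particular, $S_{r,n}$ is finite and tends to infinity, so Proposition 1 gives $\tau_{r,n}\sim S_{r,n}$. This proves the theorem.

**Theorem 1.** *Assume (A2)–(A5). For every real $r>1-\gamma$, as $n\to\infty$,*

$$
\tau_{r,n}\sim S_{r,n}\asymp\frac{p(x_r)}{|p'(x_r)|},\qquad\text{where } np(x_r)=r.
$$

## 3. CLASSES OF FUNCTIONS

This section illustrates Theorem 1 and shows that the restriction on $r$ is needed. It plays no part in the proof.

### 3.1. Power-Decaying Functions

Let $p(x)=A(x+T)^{-\beta}$ with $\beta>1$ and $A,T>0$. Then $L(x)=(x+T)/\beta$ and $1-\gamma=1/\beta$, so $\tau_{r,n}\asymp n^{1/\beta}$ for $r>1/\beta$. For $r\le1/\beta$ both series in (1) diverge. Thus the range $r>1-\gamma$ is best possible for each $\gamma\in(0,1)$.

### 3.2. Near-Exponential Functions

Let $p(x)=A\exp(-x/\log^\beta x)$ for large $x$, with $\beta>0$. Writing $s=\log x$,

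$$
L(x)=\frac{s^{\beta+1}}{s-\beta},\qquad L'(x)=\frac{\beta s^\beta(s-\beta-1)}{x(s-\beta)^2}.
$$

So $L\to\infty$, while $L'$ is eventually positive and tends to zero. Hence $\gamma=1$. Since $\log x_r\sim\log\log n$, it follows that $\tau_{r,n}\asymp(\log\log n)^\beta$ for every $r>0$. The case $r=1$ is the estimate used in [8, Section 4] to study the normality of Turing's formula.

### 3.3. Distributions on the Margin

The following result needs no condition (A5), so it covers the case $r=1$, $\gamma=0$.

**Proposition 3.** *Under (A2)–(A4),*

$$
\tau_{1,n}\sim S_{1,n}\asymp n\sum_{k\ge x_1}p_k,\qquad\text{where } np(x_1)=1.
$$

The proof is in Appendix 4.3.

**Example 1.** The following is a shift of the distribution in [8, Example 1]. Let

$$
p(x)=\frac{c}{(x+e)s^2},\qquad s=\log(x+e),
$$

where $c$ is the normalizing constant. Then

$$
L=\frac{(x+e)s}{s+2},\qquad L'=\frac{s}{s+2}+\frac{2}{(s+2)^2},\qquad pL=\frac{c}{s(s+2)}.
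$$

Here $L'>0$, $L'\to1$, $L\to\infty$ and $pL\to0$. So (A3) and (A4) hold, and (A5) holds with $\gamma=0$. Log-convexity of $p$ gives (A2), and also (A1) with $\alpha=p_2/p_1$.

Now take $s=\log(x_1+e)$. Proposition 3 gives $S_{1,n}\asymp n/s$, whereas

$$
L(x_1)=np(x_1)L(x_1)=\frac{nc}{s(s+2)}.
$$

Therefore $S_{1,n}/L(x_1)\to\infty$, and the rate in (2) fails for $r=1$, $\gamma=0$.

## 4. APPENDICES

### 4.1. Proof of Proposition 1

For $0\le q\le1$ we have $1\ge(1-q)e^q\ge1-q^2$. Raising this to the $n$th power and using Bernoulli's inequality gives $0\le e^{-nq}-(1-q)^n\le nq^2e^{-nq}$. Hence

$$
\tau_{r,n}\le S_{r,n}\le\tau_{r,n}+\sum_{k\ge1}p_k\,(np_k)^{r+1}e^{-np_k}\le\tau_{r,n}+(r+1)^{r+1},
$$

because $\sum_kp_k=1$ and $u^{r+1}e^{-u}\le(r+1)^{r+1}$ for $u\ge0$. □

### 4.2. Proof of Proposition 2

Let $f(u)=u^re^{-u}$, so that $S_{r,n}=\sum_kf(np_k)$. The function $f$ increases on $[0,r]$, decreases on $[r,\infty)$, and is at most $r^r$. Put $t_k=(k-x_r)/h$.

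*Lower bound.* At least $h-1$ indices satisfy $0\le t_k\le1$. For each of them, (4) and the monotonicity of $p$ give $r/e\le np_k\le r$. Hence $f(np_k)\ge f(r/e)$, which proves the left side of (6).

*Upper bound.* The indices $k<x_0$ contribute at most $x_0r^r$. For the others, (4) and (5) give, respectively,

$$
\begin{aligned}
f(np_k)&\le f\big(re^{|t_k|}\big), && x_0\le k<x_r,\\
f(np_k)&\le(np_k)^r\le r^r(1+\theta t_k)^{-r/\theta}, && k\ge x_r.
\end{aligned}
$$

Both majorants decrease in $|t_k|$ and are at most $r^r$, and the points $t_k$ are spaced $1/h$ apart. By the integral test, the two groups of terms contribute at most

$$
r^r+h\int_0^\infty f(re^t)\,dt=r^r+h\int_r^\infty u^{r-1}e^{-u}\,du\le r^r+\Gamma(r)\,h \tag{7}
$$

and

$$
r^r+h\int_0^\infty r^r(1+\theta t)^{-r/\theta}\,dt=r^r+\frac{r^r}{r-\theta}\,h,
$$

respectively. Adding the three contributions proves the right side of (6). □

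### 4.3. Proof of Proposition 3

Inequality (4) uses only the convexity of $\log p$. So the lower bound in Appendix 4.2 and the estimate (7) remain valid without (A5).

Take $r=1$ and put $M=n\sum_{k\ge x_1}p_k$. Since $np_k\le1$ for $k\ge x_1$, these indices contribute between $M/e$ and $M$ to $S_{1,n}$. They also contribute at least $(h-1)f(1/e)$, so $h=O(M)$ and $M\to\infty$. By (7), the indices $k<x_1$ contribute at most $x_0+1+h=O(M)$. Thus $S_{1,n}\asymp M$, and Proposition 1 gives $\tau_{1,n}\sim S_{1,n}$. □
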